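# On the efficient recovery of polynomial generators of arbitrary degree and rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial generator sends a hidden seed in $\mathbb R^n$ to the values of $d$ unknown forms of degree $k$. For $k\ge3$, polynomial-time learning has been established only for odd $k$, forms of constant tensor rank, and rotation-invariant seeds. We remove all three restrictions. For each fixed degree, every generator whose coefficient matrix is injective and polynomially conditioned can be learned in polynomial time, under any sufficiently regular seed distribution. For Gaussian coefficients, the roughly $n^k$ outputs that injectivity demands are unnecessary: $n^{\lceil k/2\rceil+\gamma}$ outputs suffice for any fixed $\gamma>0$ and any fixed inverse-polynomial accuracy. The algorithm also recovers the seeds and tolerates inverse-polynomial noise. It fits an approximate equation of constant degree to the data, extracts osculating spaces at the samples, and intersects them.

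## I. Introduction

Generative networks model data as the image of a low-dimensional random "seed" under a nonlinear map [1], [2]. Among the simplest such maps are polynomials, which are computed by two-layer networks with polynomial activations [3]. Even for these, little is known about when the map can be learned from its outputs alone.

Chen, Li, Li and Zhang [4] asked when a polynomial transformation of a Gaussian can be learned efficiently. They gave an answer for quadratic maps, and for maps of odd degree in which each output has constant tensor rank. A typical cubic form in $n$ variables has rank of order $n^2$, however. Their results therefore leave open almost all generators of degree three, and all generators of degree four.

We give an algorithm for every degree, with no restriction on rank (Thm. 1). It applies to all generators with a well-conditioned injective coefficient matrix (Cor. 1). It also applies to random generators whose number of outputs is close to the square root of the number of monomials (Thm. 2).

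To set up the problem, let $\mathrm{Sym}^j(F)$ denote the symmetric tensors of order $j$ over a subspace $F\subseteq\mathbb R^n$, and put $\mathrm{Sym}^j:=\mathrm{Sym}^j(\mathbb R^n)$. We write the symmetrized tensor product as juxtaposition, so that symmetric tensors multiply like polynomials and $x^k=x^{\otimes k}$. Euclidean and Frobenius norms are denoted $|\cdot|$, and operator norms $\|\cdot\|$. For an unknown linear map $L:\mathrm{Sym}^k\to\mathbb R^d$, we observe
$$y_i=p(x_i)+\xi_i,\qquad p(x):=Lx^k. \tag{1}$$
The pairs $(x_i,\xi_i)$ are i.i.d. and hidden. The noise may depend on the seed, and has *relative size* $\varepsilon$ if $|\xi_i|\le\varepsilon|p(x_i)|$.

**Problem 1.** From the $y_i$, find $\hat L$ such that $\|\hat LA^{\otimes k}-L\|\le\eta$ for some invertible matrix $A$.

A linear change of seed coordinates cannot be detected when the law of the seed is unknown, so the matrix $A$ is unavoidable. For a standard Gaussian seed the corresponding ambiguity is orthogonal, and we obtain the parameter learning problem of [4].

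**Problem 2.** When $x_i\sim N(0,I_n)$, solve Prob. 1 with $A$ orthogonal.

In [4], Prob. 2 is solved for smoothed quadratic generators with $d$ of order about $n^2$. It is also solved for smoothed generators of odd degree $k$ and constant rank $\ell$, with $d\ge n^{\Omega(k\ell)}$. Both results extend to rotation-invariant seeds. Ahuja et al. [5] prove that polynomial decoders with injective coefficient matrices are identifiable up to affine maps, but give no efficient algorithm. Soh and Chandrasekaran [6] treat a related noninjective model with low-rank matrix codes and prove local convergence from a good initial guess. When $L$ is injective, the image of $p$ is a Veronese cone, and symbolic methods can parametrize such varieties from their exact equations (see [7] for surfaces). We know of no earlier polynomial-time learning guarantee for $k\ge3$ without a restriction on rank.

Our algorithm draws on three older ideas. Fitting polynomials that vanish on the data is the basis of [8], [9], and [8] differentiates them to find normal spaces. Isolating single vectors by intersecting subspaces is the method of the uniqueness theorems for sparse dictionaries [10], [11]. As in Garfinkle and Hillar [11], we make the intersections stable by bounding the unknown matrix below only on sums of two of the subspaces. Finally, combining two central projections is the two-view reconstruction of computer vision [12].

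Sec. II states the results and Sec. III proves them, apart from one lemma whose proof is in the Appendix. Sec. IV discusses consequences and open questions.

## II. Results

Fix $k\ge2$ and set $a:=\lceil k/2\rceil$ and $b:=\lfloor k/2\rfloor$. We need one condition on the seed and two on the generator.

**Definition 1.** A seed $x$ is **$K$-regular** if $\mathbb E|x|\le K$ and, for every $v\in\mathbb R^n$, the laws of $x$ and $x+v$ are within total variation distance $K|v|$.

The standard Gaussian and the uniform law on the unit cube are $n$-regular. An arbitrary random vector of polynomially bounded norm becomes $\mathrm{poly}(n)$-regular after adding an independent Gaussian of inverse-polynomial variance. No independence between coordinates is required.

The first condition on the generator is that the following restricted lower bound is not too small:
$$\sigma(L):=\inf\left\{\frac{|LT|}{|T|}:\ 0\ne T\in u^b\,\mathrm{Sym}^a+v^b\,\mathrm{Sym}^a,\ \ u,v\in\mathbb R^n\right\}. \tag{2}$$
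The spaces in (2) have dimension $O(n^a)$, so $\sigma(L)$ can be positive when $L$ has a very large kernel. They contain $u^{k-1}\mathbb R^n$ and $\mathrm{Sym}^k(\mathrm{span}\{u,v\})$.

The second condition concerns the cone $\mathcal C:=\{\lambda p(x):\lambda\in\mathbb R,\ x\in\mathbb R^n\}$. When $d\ll n^k$, we cannot count on any low-degree polynomial vanishing on $\mathcal C$, so we ask only for an approximate one.

**Definition 2.** A form $R$ on $\mathbb R^d$ is a **$(K,\varepsilon)$-equation** for $p$ if
$$K^{-1}\mathrm{dist}(y,\mathcal C)^2-\varepsilon\ \le\ R(y)\ \le\ K\,\mathrm{dist}(y,\mathcal C)^2+\varepsilon \tag{3}$$
for every $y$ within distance $1/K$ of a unit vector of $\mathcal C$.

Our main result follows. Running times count arithmetic operations.

**Theorem 1.** *For each $k\ge2$ there is a constant $C_k$, and for each $D$ a constant $K_0(k,D)$, with the following property. Let $n\ge5$, let $K\ge\max\{n,d,K_0\}$ be an integer, and put $\varepsilon:=K^{-C_k}$. Suppose that*

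- *$\|L\|\le K$ and $\sigma(L)\ge1/K$;*
- *$p$ has a $(K,\varepsilon)$-equation of degree $D$;*
- *the seed is $K$-regular and the noise has relative size $\varepsilon$.*

*Then an algorithm given only $n,k,D,K$ and the data achieves the following with probability at least $1-1/K$, using $K^{O_k(D)}$ samples and time.*

***Generator recovery:*** *It returns $\hat L$ with $\|\hat LA^{\otimes k}-L\|\le1/K$ for some $A$ satisfying $\|A\|,\|A^{-1}\|\le K^{C_k}$.*

***Seed recovery:*** *For $K^{2k+10}$ of the samples, it returns $z_i$ such that $A^{-1}z_i$ is within $1/K$ of $x_i$ or $-x_i$.*

*If the seed is known to be standard Gaussian, both guarantees can be met with $A$ orthogonal.*

The equation $R$ only has to exist, and the algorithm is not given it. It is essential that $C_k$ does not depend on $D$, because this lets us meet the required accuracy $\varepsilon$ by raising the degree.

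For injective $L$ there is an exact equation of degree four, which gives a worst-case guarantee.

**Corollary 1.** *Suppose $L$ is injective with singular values in $[1/\kappa,\kappa]$, and the seed is $\kappa$-regular. For every $\eta\in(0,1)$, Probs. 1 and 2 can be solved with probability at least $1-\eta$ using $(d\kappa/\eta)^{O_k(1)}$ samples and time. Noise of relative size $(\eta/d\kappa)^{C}$ is tolerated, for some $C=C(k)$.*

Once $d\ge\binom{n+k-1}{k}$, the hypothesis on $L$ holds with high probability after an inverse-polynomial Gaussian perturbation of any polynomially bounded matrix [13]. Thus Cor. 1 extends the polynomial-time learnability of smoothed quadratic generators [4] to all degrees. For random coefficients, far fewer outputs are enough.

**Theorem 2.** *Fix $k\ge2$, $\gamma>0$ and an integer $c\ge1$. Let $n$ be sufficiently large, let*
$$n^{\lceil k/2\rceil+\gamma}\le d\le n^c,$$
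*and let $L$ have i.i.d. $N(0,1/d)$ entries in an orthonormal basis of $\mathrm{Sym}^k$. With probability at least $1-e^{-n}$, the generator satisfies the hypotheses of Thm. 1 with $K=n^{c+k}$ and a constant $D=D(k,\gamma,c)$. On this event, Probs. 1 and 2 are solvable to accuracy $n^{-c}$ in polynomial time, for every $n^c$-regular seed.*

For instance, a random quartic generator can be learned from $n^{2+\gamma}$ outputs, although each output involves on the order of $n^4$ monomials.

We do not prove a matching lower bound, but there is a natural point of comparison. Recovering one seed when $L$ is *known* is a rank-one tensor regression problem. Known efficient methods for it use about $n^{k/2}$ measurements, and low-degree calculations suggest that this many are needed [14]. For even $k$, Thm. 2 comes arbitrarily close to that exponent with $L$ unknown.

## III. Proofs

In the proof of Thm. 1, $C$ denotes constants that depend only on $k$. Constants that depend on $D$ occur only as multiplicative factors, and we choose $K_0$ so that they are at most $K$. We use the following terms.

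- A quantity is *bounded* if its norm is at most $K^C$.
- It is *negligible* if its norm is at most $K^C\varepsilon^{1/3}$. We write $\approx$ for equality up to a negligible error.
- A number is *moderate* if it and its reciprocal are bounded.
- A linear map is *well conditioned* if it has full rank and moderate singular values.
- A *direction* of $w\neq0$ is a unit vector $\approx\pm w/|w|$.

The number of estimates chained together below depends only on $k$. We choose $C_k$ last, large enough that each negligible quantity is smaller than every inverse power of $K$ with which it is compared. In particular, a negligible perturbation of a matrix has a negligible effect on a singular subspace separated by a moderate gap. Also, by polarization, a form of degree at most $2k$ is negligible on the unit sphere if and only if its coefficients are negligible.

We work with $N:=K^{2k+10}+2$ samples; Lem. 2 uses a further, independent batch. We will find $\hat p(z)=\hat Lz^k$ and $z_3,\dots,z_N$ such that, for some well-conditioned $A$,
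$$\hat LA^{\otimes k}\approx L,\qquad z_i\approx\pm Ax_i. \tag{4}$$

Let us first see that (4) also yields the statement for Gaussian seeds. The matrix $S:=\frac1{N-2}\sum_{i\ge3}x_ix_i^\top$ satisfies $\mathbb E|S-I|^2=n(n+1)/(N-2)$. Hence, except with probability $K^{-2}$, we have $|S-I|\le K^{-4}$ and $|x_i|\le K$ for all $i$.

From the $z_i$ we compute $\Sigma:=ASA^\top$ up to a negligible error. The matrix $U:=\Sigma^{-1/2}AS^{1/2}$ is orthogonal. Replace $\hat p(z)$ by $\hat p(\Sigma^{1/2}z)$ and $z_i$ by $\Sigma^{-1/2}z_i$. The new estimates satisfy
$$\hat LU^{\otimes k}\approx L(S^{1/2})^{\otimes k},\qquad z_i\approx\pm US^{-1/2}x_i,$$
so both errors in Thm. 1 are $O(K^{-3})$ with $U$ in place of $A$.

It remains to prove (4). The idea is easiest to see for $k=2$. The tangent spaces of $\mathcal C$ at $p(x)$ and $p(x')$ are $L(x\mathbb R^n)$ and $L(x'\mathbb R^n)$, and by (2) they meet only in the line through $L(xx')$. For fixed $x$, this line shows $x'$, up to scale, in a fixed linear coordinate system.

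For larger $k$, tangent spaces no longer meet. We use instead the osculating spaces $L(x^a\mathrm{Sym}^b)$ and $L(x'^b\mathrm{Sym}^a)$, which meet in the line through $L(x^ax'^b)$. This line reveals $x'$ only modulo $x$, so two choices of $x$ are needed.

We begin with two properties of the samples.

**Lemma 1.** *With probability at least $1-K^{-2}$:*

*(a) all $|x_i|$ are moderate, as are $\mathrm{dist}(x_2,\mathbb Rx_1)$ and $\mathrm{dist}(x_i,\mathrm{span}\{x_1,x_2\})$ for $i\ge3$;*

*(b) every form of degree $2$ or $2k$ that is negligible at $x_3,\dots,x_N$ has negligible coefficients.*

*Proof.* For a unit vector $w$, comparing $x$ with $x+2tw$ gives $\Pr(|\langle x,w\rangle|\le t)\le2Kt$. Apply this with $w$ orthogonal to the relevant earlier seeds. Markov's inequality and a union bound then give (a).

For (b), let $f$ be a form of degree $m\in\{2,2k\}$ such that $|f|$ has maximum $1$ on the unit sphere, attained at $v$. Put $\tau:=1/(2m(m+1)K)$ and $\theta:=(\tau/2)^m$. For every $x$,
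$$\sum_{j=0}^m(-1)^{m-j}\binom mj f(x+j\tau v)=m!\,\tau^mf(v),$$
so $|f(x+j\tau v)|\ge\theta$ for some $j$. For some fixed $j$ this happens with probability at least $1/(m+1)$, and regularity gives
$$\Pr(|f(x)|\ge\theta)\ge\frac1{m+1}-m\tau K=\frac1{2m+2}.$$

The sets $\{|f|\ge\theta\}$ are unions of two half-spaces in the space of monomials, so they have VC dimension $V=O(n^m)$. By the net theorem [15], $O_m(V+\log(1/\beta))$ samples meet every such set of probability at least $1/(2m+2)$, except with probability $\beta$. Thus $\max_{i\ge3}|f(x_i)|\ge\theta$ for all these $f$ simultaneously. ∎

The next lemma supplies a local chart of the cone at each sample. It is the only place where the equation is used, and it is proved in the Appendix. Write $\hat x_i:=x_i/|p(x_i)|^{1/k}$.

**Lemma 2.** *Using $K^{O_k(D)}$ further samples and time, one can compute polynomial maps $\psi_1,\dots,\psi_N:\mathbb R^{n-1}\to\mathbb R^d$ of degree at most $a$ with the following property. Outside an event of probability $K^{-2}$, if Lem. 1(a) holds, then for every $i$ there is an analytic germ*
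$$\chi_i(t)=\hat x_i+B_it+O(|t|^2)\in\mathbb R^n$$
*such that the matrix $[\hat x_i\ B_i]$ is well conditioned and, through order $a$, the Taylor coefficients of $\chi_i$ are bounded and those of $\psi_i-p\circ\chi_i$ are negligible.*

The germs $\chi_i$ are unknown to the algorithm. Define $A_i:\mathbb R^n\to\mathbb R^{n-1}$ by $A_ix_i=0$ and $A_iB_i=I$. This well-conditioned map is a projection from the seed $x_i$. From now on we assume the conclusions of Lems. 1 and 2.

**Lemma 3.** *For $j\in\{1,2\}$ and $i\ne j$, a direction of $A_jx_i$ can be computed from $\psi_j$ and $\psi_i$.*

*Proof.* Consider first a single chart $\chi(t)=\hat x+Bt+\cdots$, with projection $A$. For $m\le a$, define the linear map
$$\Theta_m:\bigoplus_{l=0}^m\mathrm{Sym}^l(\mathbb R^{n-1})\to\hat x^{k-m}\mathrm{Sym}^m$$
that sends $t^l$ to the term of degree $l$ in the Taylor series of $\chi(t)^k$. By the binomial theorem,
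$$\Theta_m(t^l)\in\binom kl\hat x^{k-l}(Bt)^l+\hat x^{k-l+1}\mathrm{Sym}^{l-1}, \tag{5}$$
where the second summand is absent for $l=0$. In the basis $[\hat x\ B]$, this says that $\Theta_m$ is block triangular. It has $m+1$ diagonal blocks $\binom kl I$ and bounded entries, so it is a well-conditioned isomorphism. Any $x'$ equals $BAx'$ modulo $\hat x$, and therefore
$$\text{the last block of }\ \Theta_m^{-1}(\hat x^{k-m}x'^m)\ \text{ is }\ \binom km^{-1}(Ax')^m. \tag{6}$$

Now let $\Theta$ be the map $\Theta_b$ of chart $j$, and $\Theta'$ the map $\Theta_a$ of chart $i$. Their ranges are $\hat x_j^a\mathrm{Sym}^b$ and $\hat x_i^b\mathrm{Sym}^a$. By Lem. 1(a), a well-conditioned change of coordinates takes $\hat x_j,\hat x_i$ to $e_1,e_2$. The two ranges are then spanned by the monomials divisible by $e_1^a$ and by $e_2^b$, respectively.

Distinct monomials are orthogonal, and since $a+b=k$, these two families share only $e_1^ae_2^b$. Hence $[\Theta,-\Theta']$ has a one-dimensional kernel, spanned by
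$$(\Theta^{-1}w,\ \Theta'^{-1}w),\qquad w:=\hat x_j^a\hat x_i^b,$$
and its nonzero singular values are moderate. Its range lies in one of the spaces in (2), so the same two statements hold for $L[\Theta,-\Theta']$.

The entries of this last matrix are Taylor coefficients of $p\circ\chi_j$ and $p\circ\chi_i$. By Lem. 2 we know it up to a negligible error, so we can compute a direction of its kernel vector. By (6), one block of this vector is approximately a multiple of $(A_jx_i)^b$, and that block has moderate norm. Flatten the block into a matrix with $n-1$ rows. Its leading left singular vector is a direction of $A_jx_i$. ∎

We also need to fit a polynomial map when its inputs and outputs are known only up to scale.

**Lemma 4.** *Let $m\in\{1,k\}$. Let $B:\mathbb R^n\to\mathbb R^{n'}$ be well conditioned, where $3\le n'\le n$, with $|Bx_i|$ moderate for $i\ge3$. Let $Q(w)=Mw^m$, where $M$ is bounded and $|MT|\ge K^{-C}|T|$ on $\mathrm{Sym}^m(F)$ for every plane $F\subseteq\mathbb R^{n'}$. From directions $w_i$ of $Bx_i$ and $q_i$ of $Q(Bx_i)$, for $i\ge3$, one can compute $P\approx\lambda Q$ for some moderate $\lambda$.*

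*Proof.* Write $u\wedge v:=uv^\top-vu^\top$. Among homogeneous maps of degree $m$ with unit coefficient norm, let $P$ minimize $\sum_i|P(w_i)\wedge q_i|^2$. This is a singular vector computation.

Comparison with the normalized $Q$ shows that each $P(w_i)\wedge q_i$ is negligible. Thus every entry of $P(Bx)\wedge Q(Bx)$ is a form of degree $2m$ that is negligible at $x_3,\dots,x_N$. By Lem. 1(b), and because $B$ has a bounded right inverse, $P\wedge Q$ has negligible coefficients. For unit $w$ the norm $|Q(w)|$ is moderate, so
$$P(w)\approx\lambda(w)Q(w),\qquad\lambda(w):=\langle P(w),Q(w)\rangle/|Q(w)|^2.$$

Let $u,v$ be orthonormal. The lower bound on $M$ provides bounded vectors $f,g$ with $\langle f,Q(su+tv)\rangle=s^m$ and $\langle g,Q(su+tv)\rangle=t^m$. The binary form
$$f^\top(P\wedge Q)(su+tv)\,g=t^m\langle f,P(su+tv)\rangle-s^m\langle g,P(su+tv)\rangle$$
has negligible coefficients. Its coefficient of $s^mt^m$ is
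$$\langle f,P(u)\rangle-\langle g,P(v)\rangle\approx\lambda(u)-\lambda(v).$$
So $\lambda(u)\approx\lambda(v)$. As $n'\ge3$, any two unit vectors are orthogonal to a common third. Hence $P\approx\lambda Q$ for a single number $\lambda$, which is moderate because $P$ has unit norm. ∎

*Proof of Thm. 1.* Lem. 3 gives directions of $A_1x_2$ and $A_2x_1$. We rotate the two target spaces to align these with the last coordinate axis, absorbing the negligible error of the rotations into the computed directions. Write
$$A_jx=(\bar A_jx,\ \alpha_j(x))\in\mathbb R^{n-2}\times\mathbb R.$$
Both $\bar A_j$ are well conditioned and have kernel $\mathrm{span}\{x_1,x_2\}$. Hence $\bar A_2=H\bar A_1$ for a well-conditioned square matrix $H$. By Lem. 1(a), the vectors $\bar A_jx_i$ have moderate norm for $i\ge3$, so we know directions of them. Lem. 4 with $m=1$ then gives $\lambda H$ up to a negligible error, for a moderate $\lambda$.

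Fix $i\ge3$. The directions from Lem. 3 are approximately $\mu_1A_1x_i$ and $\mu_2A_2x_i$, for unknown moderate numbers $\mu_1,\mu_2$. Since
$$\lambda H(\mu_1\bar A_1x_i)=\frac{\lambda\mu_1}{\mu_2}\,(\mu_2\bar A_2x_i),$$
we can compute the ratio $\lambda\mu_1/\mu_2$, and from it $\lambda\mu_1\alpha_2(x_i)$. We thereby obtain a direction $w_i$ of $Ax_i$, where
$$Ax:=(A_1x,\ \lambda\alpha_2(x)).$$
The map $A$ does not depend on $i$. It is well conditioned, because $A_1$ has kernel $\mathbb Rx_1$ and $|\alpha_2(x_1)|=|A_2x_1|$ is moderate.

Now $y_i/|y_i|$ is a direction of $p(x_i)$. By (2), Lem. 4 applies with $m=k$, $B=A$ and $Q=p\circ A^{-1}$. It returns $\hat p\approx\lambda'p\circ A^{-1}$ with $\lambda'$ moderate. If $k$ is even, we make $\lambda'>0$ by choosing the sign of $\hat p$ so that $\langle\hat p(w_3),y_3\rangle>0$. For either parity, $\lambda'$ then has a real $k$th root, which we absorb into $A$. This proves the first half of (4).

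For the second half, take $z_i:=t_iw_i$, where $t_i$ is a real $k$th root of the moderate number $\langle y_i,\hat p(w_i)\rangle/|\hat p(w_i)|^2$. The total failure probability is at most $3K^{-2}$, and all steps after Lem. 2 take time $K^{O_k(1)}$. ∎

*Proof of Cor. 1.* Clearly $\sigma(L)\ge1/\kappa$. Given $y$, let $T:=L^+y$, where $L^+$ is the pseudoinverse. Let $s_1\ge s_2\ge\cdots$ be the singular values of the $n\times n^{k-1}$ flattening of $T$, and define
$$R(y):=|y|^2|y-LT|^2+\sum_{i<j}s_i^2s_j^2.$$
The last sum is the sum of the squared $2\times2$ minors of the flattening, so $R$ is a quartic form. With $\rho^2:=\sum_{i\ge2}s_i^2$, that sum lies between $|T|^2\rho^2/2$ and $|T|^2\rho^2$.

The distance from $T$ to the set of tensors $\lambda x^k$ is at least $\rho$. It is at most $\sqrt k\rho$, as one sees by projecting each of the $k$ modes onto the leading singular vector. Moreover,
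$$\mathrm{dist}(y,\mathcal C)^2=|y-LT|^2+\mathrm{dist}(LT,\mathcal C)^2.$$
Within distance $1/2$ of a unit vector of $\mathcal C$, we have $1/(2\kappa)\le|T|\le2\kappa$. There, $R(y)$ and $\mathrm{dist}(y,\mathcal C)^2$ agree within a factor $O_k(\kappa^4)$. So $R$ is a $(K,0)$-equation for all $K$ beyond this factor. Apply Thm. 1 with $D=4$ and $K=(d\kappa/\eta)^{O_k(1)}$. ∎

For Thm. 2 we construct an equation from a decoder that knows $L$. Each decoding step is polynomial and reduces the error by a power of $n$, so a constant number of steps suffices. The initialization uses partial traces, a device familiar from spectral algorithms for tensors [16].

*Proof of Thm. 2.* Here implied constants may depend on $k,\gamma,c$. Put $\delta:=n^{-\gamma/3}$, $K:=n^{c+k}$ and $\varepsilon:=K^{-C_k}$.

*Restricted isometries.* Let $I\in\mathrm{Sym}^2$ be the identity. For a three-dimensional subspace $F\subseteq\mathbb R^n$, set
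$$W_F:=\mathrm{span}\big(\mathrm{Sym}^b(F)\,\mathrm{Sym}^a\big),\qquad V_F:=\sum_{j}\mathrm{Sym}^{k-2j}(F)\,I^j.$$
These spaces have dimensions $O(n^a)$ and $O(1)$. On a fixed subspace of dimension $m$, the ratio $|LT|/|T|$ stays within $(\sqrt m+t)/\sqrt d$ of $1$, except with probability $2e^{-t^2/2}$ [17, Thm. II.13].

Take $t$ to be a large multiple of $\sqrt{n\log n}$. Applying the bound to all of $\mathrm{Sym}^k$ gives $\|L\|\le n^k$. Apply it also to $W_F$ and $V_F$, for $F$ spanned by a frame in a net of orthonormal 3-frames. We use mesh $\zeta:=n^{-2k}/d$, so the net has size $e^{O(n\log n)}$. Any frame is carried to a net point by an orthogonal map within $O(\zeta)$ of the identity. The $k$th tensor power of that map carries $W_F$ and $V_F$ along, and changes $L^\top L$ by $O(\zeta\|L\|^2)=O(1/d)$.

Thus, with probability at least $1-e^{-n}$, we have $\sigma(L)\ge1/2$, and for every $F$,
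$$|\langle LT,LT'\rangle-\langle T,T'\rangle|\le O\Big(\sqrt{\tfrac{n\log n}{d}}\Big)|T||T'|\le\delta\,n^{-(a-1)/2}|T||T'|\qquad(T,T'\in V_F). \tag{7}$$

Let $y$ be within $1/K$ of a unit vector of $\mathcal C$. Write $y=\mu p(x)+\xi$, where $|x|=1$ and $|\xi|=\mathrm{dist}(y,\mathcal C)\le1/K$. By (7), $|\mu|=1+O(\delta)$.

*Initialization.* For even $k$, define a symmetric matrix $S(y)$ by
$$v^\top S(y)v':=\langle y,L(vv'I^{a-1})\rangle.$$
For odd $k$, define a vector $s$ by $\langle s,v\rangle:=\langle y,L(vI^{a-1})\rangle$, and put $S(y):=ss^\top$. In both cases the entries of $S$ are forms in $y$. Since $|I^{a-1}|\le n^{(a-1)/2}$, inequality (7) gives
$$S(y)=\pm xx^\top+O(\delta)\quad\text{in operator norm}. \tag{8}$$

*Iteration.* Define $U(y,u)\in\mathbb R^n$ by
$$\langle U(y,u),v\rangle:=\langle y,p(u)\rangle|u|^{2k-2}\langle u,v\rangle+\big\langle|p(u)|^2y-\langle y,p(u)\rangle p(u),\ L(u^{k-1}v)\big\rangle.$$
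This map is linear in $y$ and homogeneous of degree $3k-1$ in $u$.

Let $|u|=1$, and suppose the sine $\theta(u)$ of its angle with $x$ is at most $1/2$. Put $\lambda:=\langle y,p(u)\rangle/|p(u)|^2$ and $\Delta:=\mu x^k-\lambda u^k$. Since $\mathrm{dist}(x^k,\mathbb Ru^k)\le\sqrt k\,\theta(u)$, inequality (7) gives
$$|L\Delta+\xi|=\mathrm{dist}(y,\mathbb Rp(u))=O(\theta(u)+|\xi|), \tag{9}$$
and hence $|\Delta|=O(\theta(u)+|\xi|)$. For unit $v$, another use of (7) yields
$$\begin{aligned}
\frac{\langle U(y,u),v\rangle}{|p(u)|^2}&=\lambda\langle u,v\rangle+\langle L\Delta+\xi,L(u^{k-1}v)\rangle\\
&=\lambda\langle u,v\rangle+\langle\Delta,u^{k-1}v\rangle+O(\delta|\Delta|+|\xi|)\\
&=\mu\langle x,u\rangle^{k-1}\langle x,v\rangle+O(\delta\theta(u)+|\xi|).
\end{aligned}$$
So $|U(y,u)|$ lies between positive constants, and $\theta(U(y,u))=O(\delta\theta(u)+|\xi|)$.

Choose a constant $J$ with $\delta^{2J}\le\varepsilon/n$. Let $u_J$ be the $J$th iterate of $u$ under $U(y,\cdot)$, without normalization. By homogeneity, $|u_J|$ lies between positive constants and $\theta(u_J)=O(\delta^J+|\xi|)$. Define
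$$f(y,u):=|y|^2|p(u_J)|^2-\langle y,p(u_J)\rangle^2=|p(u_J)|^2\,\mathrm{dist}(y,\mathbb Rp(u_J))^2.$$
By (9) and the inclusion $\mathbb Rp(u_J)\subseteq\mathcal C$,
$$\Omega(|\xi|^2)\le f(y,u)\le O(|\xi|^2+\varepsilon/n). \tag{10}$$

*The equation.* The polynomial $f$ is homogeneous in $y$, and homogeneous of a constant even degree $2m$ in $u$. Write $f(y,u)=\langle f_y,u^{2m}\rangle$ with $f_y\in\mathrm{Sym}^{2m}$. Then $|f_y|\le n^{O(1)}$ for $|y|\le2$. For an even constant $\ell$, put
$$R(y):=\big\langle f_y,\ (S(y)^\ell)^{\otimes m}\big\rangle,$$
where $S(y)^\ell$ is a matrix power. This is a form of constant degree.

By (8), $S(y)$ has an eigenvalue $\nu=\pm1+O(\delta)$ whose unit eigenvector $u$ satisfies $\theta(u)=O(\delta)$. All its other eigenvalues are $O(\delta)$. Therefore
$$R(y)=\nu^{\ell m}f(y,u)+O_\ell\big(n^{O(1)}\delta^\ell\big),$$
where the exponent of $n$ does not depend on $\ell$. Choose $\ell$ so that the last term is at most $\varepsilon/2$. Since $\nu^{\ell m}=1+o(1)$, inequality (10) gives (3) for large $n$.

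The degree $D$ of $R$ depends only on $k,\gamma,c$, so $K\ge K_0(k,D)$ also holds for large $n$. ∎

## IV. Discussion

The proof divides learning a generator into two tasks. The first is to estimate the local geometry of an $n$-dimensional cone from polynomially many samples, which are typically far apart. An approximate equation of constant degree makes this possible. The second is to relate the local coordinates at distant samples. Intersecting osculating spaces does this with derivatives of order only $\lceil k/2\rceil$, which is why about $n^{\lceil k/2\rceil}$ outputs suffice.

Neither task uses a formula for the moments of the seed. The result therefore applies wherever representation learning first reduces a homogeneous polynomial decoder to a linear ambiguity, as [5] does for affine ambiguities. Under our hypotheses that reduction takes polynomial time, and it does not need an injective coefficient matrix.

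Several questions remain. The exponent of the running time in Thm. 2 is large and grows with $c$, so unlike Cor. 1 it does not give a fixed polynomial dependence on $1/\eta$. For odd $k$, our exponent exceeds $k/2$ by one half. We also do not know whether small perturbations of arbitrary generators admit approximate equations of constant degree when $d\ll n^k$. Finally, an algorithm that does not recover the seeds might learn generators of higher degree from fewer than $n^{k/2}$ outputs.

## V. Appendix

Two auxiliary lemmas precede the proof of Lem. 2. We keep the hypotheses of Thm. 1 and the conventions of Sec. III. Note that $\sigma(L)>0$ forces $d>n$.

**Lemma 5.** *Let $y_0=\lambda p(x)$ be a unit vector, and let $\Pi$ project onto the orthogonal complement of the $n$-dimensional space $L(x^{k-1}\mathbb R^n)$. If $y'\in\mathcal C$ and $|y'-y_0|\le K^{-2}$, then*
$$|\Pi(y'-y_0)|\le K^5|y'-y_0|^2.$$

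*Proof.* Write $y_0=LT$ and $y'=LT'$, where $T$ and $T'$ are multiples of $x^k$ and $x'^k$. We may take $x,x'$ to be unit vectors at an angle $\phi$. By (2),
$$|T-T'|\le K|y'-y_0|\le1/K\le|T|,$$
so $|T'|\le2|T|$. Also $|T-T'|\ge|T|\sqrt{1-\cos^{2k}\phi}\ge|T|\sin\phi$.

Write $x'=x\cos\phi+v\sin\phi$ with $v$ a unit vector, and expand $x'^k$. The first two terms lie in $x^{k-1}\mathbb R^n$. Hence the distance from $T'$ to that space is at most
$$2^k|T'|\sin^2\phi\le2^{k+1}|T-T'|^2/|T|\le2^{k+1}K^3|y'-y_0|^2.$$
Applying $L$ and using $\Pi y_0=0$ completes the proof. ∎

For a unit vector $y$, let $\mathcal K(y)$ be the set of forms $R$ of degree $D$ that satisfy
$$|\nabla R(y)|\le\varepsilon^{1/3},\qquad\Lambda(\nabla^2R(y))\ge1/K,\qquad|\nabla^jR(y)|\le2K^{3j}\quad(1\le j\le D). \tag{11}$$
Here $\Lambda$ is the sum of the $n+1$ smallest eigenvalues. This function is concave, so $\mathcal K(y)$ is closed and convex.

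**Lemma 6.** *A $(K,\varepsilon)$-equation $R$ of degree $D$ belongs to $\mathcal K(y)$ whenever $y$ is within $2\varepsilon$ of a unit vector $y_0\in\mathcal C$. Each inequality in (11) holds with a constant factor to spare.*

*Proof.* For a unit vector $w$, put $r(t):=R(y_0+tw)$. By (3),
$$|r(t)|\le Kt^2+\varepsilon\le1\qquad\text{for }|t|\le1/K.$$
Interpolation bounds the coefficient of $t^j$ by $O_D(K^j)$. Polarization then gives $|\nabla^jR(y_0)|\le O_D(d^{j/2}K^j)\le K^{3j}$ for $j\ge1$. Comparing $r(\sqrt\varepsilon)$ with $r(0)$ gives $|r'(0)|\le K^4\sqrt\varepsilon$, and therefore $|\nabla R(y_0)|\le K^4\sqrt\varepsilon$.

Now take $t:=\varepsilon^{1/3}$. A nearest point of $\mathcal C$ to $y_0\pm tw$ is within $2t$ of $y_0$. By Lem. 5,
$$\mathrm{dist}(y_0\pm tw,\mathcal C)\ge t|\Pi w|-4K^5t^2.$$
It follows from (3) that
$$r(t)+r(-t)-2r(0)\ge2t^2|\Pi w|^2/K-16K^4t^3-4\varepsilon.$$
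The left side equals $t^2r''(0)+O_D(K^4t^4)$. Dividing by $t^2$ gives $\nabla^2R(y_0)\succeq(2/K)\Pi-\varepsilon'I$ for a negligible $\varepsilon'$. The kernel of $\Pi$ has dimension $n$, so
$$\Lambda(\nabla^2R(y_0))\ge2/K-(n+1)\varepsilon'.$$

Finally, by Taylor expansion, moving from $y_0$ to $y$ changes $\nabla^jR$ by at most $4K^{3j+3}\varepsilon$. This gives all three conditions. ∎

*Proof of Lem. 2.* Write $\bar y:=y/|y|$ for a sample $y$ with seed $x$. This vector is within $2\varepsilon$ of $p(x)/|p(x)|$.

*Fitting an equation.* Draw $N_0$ further samples, and let $R$ be the form of least coefficient norm in the intersection of their sets $\mathcal K(\bar y)$. The intersection is nonempty by Lem. 6.

We use the following result of [18]. Suppose a convex program in $m$ variables has $N_0$ i.i.d. constraints, and such programs are always feasible with a unique minimizer. Then the minimizer violates a fresh constraint with probability at most $(m+1)/(N_0+1)$, over all $N_0+1$ draws. Here $m\le K^D$. Thus, for any prescribed $\beta=K^{-C}$, taking $N_0=K^{D+O_k(1)}$ ensures
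$$\Pr\big(R\notin\mathcal K(\bar y)\big)\le\beta\qquad\text{for a fresh sample }y. \tag{12}$$

By Lem. 6, the feasible set contains a ball of radius $K^{-O_k(D)}$ about a point of norm $K^{O_k(D)}$. The ellipsoid method therefore approximates $R$ to accuracy $K^{-O_k(D)}$ within the allotted time. Wherever $R$ satisfies (11), a sufficiently accurate approximation satisfies (11) relaxed by a factor of two. This is all that we use below.

*Vanishing to higher order.* Let $G:=\nabla R$. If $R\in\mathcal K(\bar y)$, then Taylor expansion about $\bar y$ and homogeneity give
$$|G(p(x))|\le\varepsilon''|p(x)|^{D-1} \tag{13}$$
for a fixed negligible $\varepsilon''$. By (12), inequality (13) fails at a fresh seed $x$ with probability at most $\beta$. Since $x$ is regular and independent of $R$, it fails at $x+h$ with probability at most $\beta+K|h|$, for any fixed $h$.

Consider the points $x_i+l\tau v$, where $i\le N$, $0\le l\le kD$, and $v$ is a sum of at most $a$ standard basis vectors, with repetition allowed. The number of these points is bounded. Take $\beta$ and $\tau$ to be sufficiently small inverse powers of $K$, with exponents depending only on $k$. Then, outside an event of probability $K^{-2}$, inequality (13) holds at all of these points and $R\in\mathcal K(\bar y_i)$ for all $i$. Under Lem. 1(a), a small enough $\tau$ also ensures $|p(x_i+l\tau v)|\le2|p(x_i)|$.

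The polynomial
$$s\mapsto G(p(x_i+sv))/|p(x_i)|^{D-1}$$
has degree less than $kD$. Its values at $s=0,\tau,\dots,kD\tau$ have norm at most $2^D\varepsilon''$. By interpolation, its $j$th derivative at zero is $O_D(\tau^{-j}\varepsilon'')$. We need only $j\le a$, so the power of $K$ lost here does not depend on $D$. Polarizing over $v$ and rescaling $x_i$ to $\hat x_i$, we obtain
$$\nabla^j(G\circ p)(\hat x_i)\approx0,\qquad0\le j\le a. \tag{14}$$

*Constructing the chart.* Fix $i$ and drop it from the notation. Let $H:=\nabla^2R(\bar y)$, and let $J$ be the Jacobian of $p$ at $\hat x$, so that $Jv=kL(\hat x^{k-1}v)$. By (2), $J$ is injective and well conditioned. By (11), the derivatives of $G$ at $\bar y$ and at $p(\hat x)$ are bounded and differ negligibly through order $a$. In particular, (14) gives $HJ\approx0$.

Thus $H$ has $n$ negligible eigenvalues. The sum of these and any one other eigenvalue is at least $\Lambda(H)$, so every other eigenvalue is at least $1/(4K)$. Let $\Pi_0$ project onto the span of the eigenvectors for the $n$ small eigenvalues. Then $\Pi_0J\approx J$, so $\Pi_0J$ is a well-conditioned isomorphism onto the range of $\Pi_0$. Moreover,
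$$\Pi_0J\hat x\approx J\hat x=kp(\hat x)\approx k\bar y.$$

Complete $\Pi_0\bar y/|\Pi_0\bar y|$ to an orthonormal basis of the range of $\Pi_0$ by the columns of a $d\times(n-1)$ matrix $E$. Let the columns of $E_\perp$ be an orthonormal basis of $\ker\Pi_0$. The algorithm can compute both matrices.

By the inverse function theorem, there is an analytic germ $\chi$ with $\chi(0)=\hat x$ and
$$\Pi_0\big(p(\chi(t))-p(\hat x)\big)=Et.$$
Solving this identity one degree at a time shows that the coefficients of $\chi$ through order $a$ are bounded. Its linear part $B$ satisfies $\Pi_0J[\hat x\ B]\approx[k\bar y\ E]$, so $[\hat x\ B]$ is well conditioned. We may write
$$p(\chi(t))=p(\hat x)+Et+E_\perp\varphi^*(t),\qquad\varphi^*(0)=0.$$

The algorithm sets $\psi(t):=\bar y+Et+E_\perp\varphi(t)$. Here $\varphi=\varphi_1+\dots+\varphi_a$, with $\varphi_j$ homogeneous of degree $j$, is chosen so that $E_\perp^\top G(\psi(t))$ has no terms of degrees $1,\dots,a$. The condition in degree $j$ reads
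$$(E_\perp^\top HE_\perp)\,\varphi_j=-\Phi_j(\varphi_1,\dots,\varphi_{j-1}), \tag{15}$$
where $\Phi_j$ is a polynomial of degree at most $j$. Its coefficients are bounded, being determined by $E$, $E_\perp$ and the first $j$ derivatives of $G$ at $\bar y$. The matrix on the left has a bounded inverse, so (15) determines the $\varphi_j$ in turn.

By (14) and the chain rule, $G\circ p\circ\chi$ has negligible coefficients through order $a$. Hence the homogeneous parts of $\varphi^*$ satisfy (15) up to negligible errors. Induction on $j\le a$ gives $\varphi_j\approx\varphi_j^*$. Since also $\bar y\approx p(\hat x)$, the coefficients of $\psi-p\circ\chi$ through order $a$ are negligible. ∎
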